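# ON THE UNIFORM APPROXIMATION OF CONVEX FUNCTIONS BY FUNCTIONS WITH MANY SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $E$ be a real Hausdorff locally convex space, $E^*$ its dual, and $\Gamma(E)$ the set of lower semicontinuous (l.s.c.) proper convex functions on $E$. For $f\in\Gamma(E)$ with conjugate $f^*$, put

$$G_f(x,p)=f(x)+f^*(p)-(x,p)\ge 0\qquad (x\in E,\ p\in E^*).\tag{1.1}$$

Then $\partial f(x)=\{p\mid G_f(x,p)=0\}$ and $\partial_\eta f(x)=\{p\mid G_f(x,p)\le\eta\}$. Let $\bar f$ equal $f$ on $\operatorname{dom}\partial f$ and $+\infty$ elsewhere, and let

$$f^\flat(x)=\sup\{(x,p)-f^*(p)\mid p\in\operatorname{ran}\partial f\}\tag{1.2}$$

be the supremum of the continuous affine functions that support $f$ somewhere. Thus $f^\flat\le f\le\bar f$. Brøndsted and Rockafellar [2] considered three ways of recovering $f$ from its subgradients:

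(A) $f$ is the l.s.c. hull of $\bar f$;

(A′) $f$ is the l.s.c. convex hull of $\bar f$;

(B) $f=f^\flat$.

Moreau had obtained (A′) and (B) in reflexive Banach spaces. In [2], (A) and (B) are proved in all Banach spaces, and a supportless set of Klee [6] is turned into a function on a Fréchet space with no subgradient at all. Such examples have since proved to be plentiful. Borwein and Tingley [1] and Fonf [5] constructed supportless sets in incomplete normed spaces, and Wachsmuth [11] found a finite l.s.c. convex function without subgradients. Positive results for general spaces put restrictions on $f$, such as the epi-pointedness assumed by Correa, Hantoute and Pérez-Aros [3].

We ask whether these failures are stable. *Given $f$ and $\varepsilon>0$, is there a $g\in\Gamma(E)$ with $f-\varepsilon\le g\le f+\varepsilon$ for which the conditions hold?* We know of no earlier treatment of this question. Such a $g$ has the same domain as $f$, and $\inf(g-p)$ is within $\varepsilon$ of $\inf(f-p)$ for every $p\in E^*$. The usual regularizations do not serve, since in general they enlarge the domain and converge only pointwise.

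We shall prove that (A′) and (B) can be achieved together in *every* locally convex space (Theorem 1). If $E$ is metrizable, then (A) and (B) can be achieved together, with no completeness or separability assumption (Theorem 2). In particular, the nowhere subdifferentiable functions of [2] and [11] are uniform limits of functions satisfying (A) and (B). Without metrizability the answer for (A) can be negative. We construct a function $f$ such that no function at finite uniform distance from it is subdifferentiable on a dense subset of its domain (Theorem 3).

Some of our devices have antecedents. Adding vertices or facets to a convex set is the idea behind the renormings of Partington [7] and Schachermayer [8]. Raising a sequence of minorants by amounts that tend to zero is familiar from polyhedral approximation [4]. The counterexample rests on a colouring theorem of Shelah [9], and colourings of this kind were used to build Banach spaces in [10].

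We do not know whether a counterexample to (A) of this sort exists on a complete space.

**2. Corners and bending.** We give $E^*$ the weak\* topology, so that its dual is $E$ and every statement about $f$ applies also to $f^*$. The conjugate of $\bar f$ is $(f^*)^\flat$. Hence (A′) for $f$ is equivalent to (B) for $f^*$.

Write $d(f,g)\le\varepsilon$ for $f-\varepsilon\le g\le f+\varepsilon$. This is equivalent to $d(f^*,g^*)\le\varepsilon$. Call $f$ *fenced* if $f^\flat=+\infty$ outside $\operatorname{dom}f$. This is one part of (B), and the present section prepares for it.

We first note that, for $x\in\operatorname{dom}f$ and $\eta>0$,

$$f(x+tv)=\infty\text{ for all }t>0\quad\Longrightarrow\quad\sup\{(v,p)\mid p\in\partial_\eta f(x)\}=\infty.\tag{2.1}$$

Indeed, for any real $M$, the segment from $\langle x,f(x)-\eta\rangle$ to $\langle x+v,M\rangle$ misses the epigraph of $f$. A strictly separating hyperplane cannot be vertical, since $x\in\operatorname{dom}f$. Its slope $p$ lies in $\partial_\eta f(x)$ and satisfies $(v,p)>M-f(x)$.

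Call $x\in\operatorname{dom}f$ a *corner* of $f$ if (2.1) holds for every $v$ with $\partial f(x)$ in place of $\partial_\eta f(x)$.

If $G_f$ vanishes on $\operatorname{dom}f\times\operatorname{dom}f^*$, then $f^\flat=f=\bar f$ and there is nothing to approximate. We call this the *trivial case*. In every other case the following lemma applies.

LEMMA 1. *Suppose $0<2\eta<G_f(x_0,p_0)<\infty$. There is a $g\in\Gamma(E)$ with $d(f,g)\le\eta$ such that $x_0$ is a corner of $g$, $p_0$ is a corner of $g^*$, and $G_g(x_0,p_0)>0$.*

PROOF. Let $k=\max\{f,\ (\cdot,p_0)-f^*(p_0)+\eta\}$. Then $f\le k\le f+\eta$ and $\partial k^*(p_0)\supseteq\partial_\eta f^*(p_0)$. By (2.1), $p_0$ is a corner of $k^*$. Also $G_k(x_0,p_0)=G_f(x_0,p_0)-\eta>\eta$.

Now define $g$ by $g^*=\max\{k^*,\ (x_0,\cdot)-k(x_0)+\eta\}$. For the same reasons $k-\eta\le g\le k$, the point $x_0$ is a corner of $g$, and $G_g(x_0,p_0)>0$. Since $g^*\ge k^*$ with equality at $p_0$, we have $\partial g^*(p_0)\supseteq\partial k^*(p_0)$. ∎

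For $0<\varepsilon\le\frac12$ put

$$\Theta_\varepsilon(t)=t+\frac{\varepsilon}{1+t}\qquad(0\le t\le\infty).$$

On $[0,\infty[$ this function is strictly convex, with derivative between $\frac12$ and $1$.

LEMMA 2. *Let $p_0\in\operatorname{dom}f^*$, $a=(\cdot,p_0)-f^*(p_0)$ and $N=f-a$. Then $k=a+\Theta_\varepsilon\circ N$ belongs to $\Gamma(E)$ and $d(f,k)\le\varepsilon$. Every corner of $f$ is a corner of $k$. If $f$ is fenced, so is $k$.*

PROOF. The first assertion is clear, since $N\ge0$. Let the affine function $h$ support $f$ at $z$, and put $\lambda=\Theta_\varepsilon'(N(z))\in[\frac12,1]$. Then

$$k\ge a+\lambda(h-a)+\bigl[\Theta_\varepsilon(N(z))-\lambda N(z)\bigr],$$

with equality at $z$, and the bracket is nonnegative. Thus $\partial k(z)\supseteq p_0+\lambda(\partial f(z)-p_0)$, so corners are preserved. Also $k^\flat\ge a+\lambda(h-a)$, so $k^\flat=\infty$ wherever $f^\flat=\infty$. ∎

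When $f(0)=0$ we have $\inf f^*=0$, and we may bend $f^*$ in this way with $a=0$. We then write

$$f_\varepsilon=(\Theta_\varepsilon\circ f^*)^*,\qquad\text{so that}\quad f-\varepsilon\le f_\varepsilon\le f.\tag{2.2}$$

LEMMA 3. *Suppose that $f(0)=0$, that $0$ is a corner of $f$, and that $0<\varepsilon\le\frac14$. Let $\varphi:E\to\,]-\infty,\infty]$ be convex, with*

$$f_{2\varepsilon}\le\varphi\le f_\varepsilon\ \text{ on }\operatorname{dom}f,\qquad \varphi\ge(\cdot,p)-2\varepsilon\ \text{ for all }p\in\partial f(0).$$

*Then $\varphi=\infty$ outside $\operatorname{dom}f$.*

PROOF. Let $x\notin\operatorname{dom}f$. Put $b=\sup\{t\mid tx\in\operatorname{dom}f\}\in[0,1]$ and $y=bx$. If $b=0$, then $\varphi(x)=\infty$ because $0$ is a corner. If $f(y)=\infty$, then $\varphi(tx)\ge f(tx)-2\varepsilon\to\infty$ as $t\uparrow b$, and convexity gives $\varphi(x)=\infty$.

There remains the case $0<b<1$, $f(y)<\infty$. By (2.1) with $v=y$, each $\partial_\eta f(y)$ contains vectors $p$ for which $(y,p)$, and hence $f^*(p)$, is arbitrarily large. For these,

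$$f_{2\varepsilon}(y)\ge f(y)-\eta-\frac{2\varepsilon}{1+f^*(p)}.$$

Therefore $\varphi(y)\ge f(y)$. On the other hand, for $0<s<1$,

$$\begin{aligned}f_\varepsilon((1-s)y)&=\sup_{p\in\operatorname{dom}f^*}\Bigl\{(1-s)\bigl[(y,p)-f^*(p)\bigr]-sf^*(p)-\frac{\varepsilon}{1+f^*(p)}\Bigr\}\\&\le(1-s)f(y)+s-2\sqrt{\varepsilon s}.\end{aligned}$$

So $[\varphi(y)-\varphi((1-s)y)]/s\to\infty$ as $s\downarrow0$. Since $x$ lies beyond $y$ on the same ray, $\varphi(x)=\infty$. ∎

**3. Approximation in arbitrary spaces.** Say that $g$ *keeps the contacts* of $f$ if $d(f,g)$ is finite and

$$p\in\partial f(x)\quad\Longrightarrow\quad g(x)=f(x),\quad g^*(p)=f^*(p).$$

In this case $\partial g(x)\supseteq\partial f(x)$ for all $x$, and $g^\flat\ge f^\flat$. So corners, and the property of being fenced, pass from $f$ to $g$, and likewise from $f^*$ to $g^*$.

New subgradients come from the next lemma, in which a maximal family of points of the graph is pushed down to form vertices.

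LEMMA 4. *For $f\in\Gamma(E)$ and $\delta>0$ there is a $g\in\Gamma(E)$ with $d(f,g)\le\delta$ which keeps the contacts of $f$ and satisfies*

$$f(x)=\sup\{(x,p)-f^*(p)\mid p\in\operatorname{ran}\partial g\}\qquad\text{for all }x\in\operatorname{dom}f.\tag{3.1}$$

*In particular $g^\flat\ge f-\delta$ on $\operatorname{dom}f$.*

PROOF. For $z\in\operatorname{dom}f$ and $0<\eta\le\delta$, the set $V(z,\eta)=\{p\mid G_f(z,p)<\eta\}$ is nonempty. By Zorn's lemma there is a maximal family of such sets $V_i=V(z_i,\eta_i)$, possibly empty, which are disjoint from one another and from $\operatorname{ran}\partial f$. Define $g$ by

$$g^*=\max\Bigl\{f^*,\ \sup_i\bigl[(z_i,\cdot)-f(z_i)+\eta_i\bigr]\Bigr\}.$$

Then $f^*\le g^*\le f^*+\delta$. The $i$th affine function exceeds $f^*$ exactly on $V_i$. By disjointness it equals $g^*$ there, so $V_i\subseteq\partial g(z_i)$. Outside the sets $V_i$ we have $g^*=f^*$, and this includes $\operatorname{ran}\partial f$. As $g^*\ge f^*$, it follows that $g$ keeps the contacts of $f$.

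By maximality, every $V(x,\eta)$ meets some $V_i$ or $\operatorname{ran}\partial f$, and hence meets $\operatorname{ran}\partial g$. This is (3.1). ∎

LEMMA 5. *Suppose $f$ has a corner, and let $0<\varepsilon\le\frac14$. There is a fenced $g\in\Gamma(E)$ with $d(f,g)\le2\varepsilon$ such that every corner of $f^*$ is a corner of $g^*$, and $g^*$ is fenced if $f^*$ is.*

PROOF. After a translation and the addition of a constant, the corner is $0$ and $f(0)=0$. Obtain $g$ by applying Lemma 4 to $f_\varepsilon$, with $\delta=\varepsilon$. The assertions about $g^*$ follow from Lemma 2 applied to $f^*$, since $g$ keeps the contacts of $f_\varepsilon$.

Let $\varphi(x)=\sup\{(x,p)-f_\varepsilon^*(p)\mid p\in\operatorname{ran}\partial g\}$. By (3.1), $\varphi=f_\varepsilon$ on $\operatorname{dom}f$. Each $p\in\partial f(0)$ minimizes $f_\varepsilon^*$, with value $\varepsilon$. So $p\in\partial f_\varepsilon(0)\subseteq\partial g(0)$ and $\varphi\ge(\cdot,p)-\varepsilon$. By Lemma 3, $\varphi=\infty$ outside $\operatorname{dom}f$. Since $g^\flat\ge\varphi-\varepsilon$, $g$ is fenced. ∎

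THEOREM 1. *Let $E$ be any real Hausdorff locally convex space. For every $f\in\Gamma(E)$ and $\varepsilon>0$ there is a $g\in\Gamma(E)$ with $d(f,g)\le\varepsilon$ which satisfies* (A′) *and* (B).

PROOF. We may exclude the trivial case. Apply Lemma 1, then Lemma 5, and then Lemma 5 to the conjugate, which still has a corner. With small enough parameters this gives $g_0$ with $d(f,g_0)\le\varepsilon/2$ such that both $g_0$ and $g_0^*$ are fenced.

For $n\ge1$ obtain $g_n$ from Lemma 4 with $\delta_n=2^{-n-1}\varepsilon$, applying it to $g_{n-1}$ when $n$ is odd and to $g_{n-1}^*$ when $n$ is even. The $g_n$ converge uniformly to some $g\in\Gamma(E)$ with $d(f,g)\le\varepsilon$, and $g$ keeps the contacts of every $g_n$. In particular $g$ and $g^*$ are fenced. For odd $n$,

$$g^\flat\ge g_n^\flat\ge g_{n-1}-\delta_n\qquad\text{on }\operatorname{dom}g.$$

Hence $g^\flat=g$. The even steps give $(g^*)^\flat=g^*$ in the same way. ∎

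**4. Approximation in metrizable spaces.** For (A) we need subgradients near prescribed points. The next lemma supplies them wherever two given bounds leave room.

LEMMA 6. *Let $E$ be metrizable, and let $L,U\in\Gamma(E)$ satisfy $L\le U\le L+1$. There is a $g\in\Gamma(E)$ with $L\le g\le U$ and the following property. If $L(x)<U(x)$, then $g^\flat(x)=g(x)$, and there are points $z_m\in\operatorname{dom}\partial g$ with $z_m\to x$ and $g(z_m)\to g(x)$.*

PROOF. Choose seminorms defining the topology with $\|\cdot\|_{n+1}\ge3\|\cdot\|_n$, and such that some affine minorant of $L$ is 1-Lipschitz for $\|\cdot\|_1$. For $u\in\Gamma(E)$ with $u\ge L$, put

$$u^{[n]}(x)=\inf_y\{u(y)+\|y-x\|_n\}.$$

This is a finite convex function, and it is the largest minorant of $u$ that is 1-Lipschitz for $\|\cdot\|_n$. Every continuous affine function is 1-Lipschitz for large $n$, so $u^{[n]}\uparrow u$.

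Let $\tau_n=2^{-n}$, and define

$$\varphi_n=\bigl((1-\tau_n)L+\tau_nU\bigr)^{[n]},\qquad \Phi_m=\max_{n\le m}\varphi_n,\qquad g=\sup_n\varphi_n.$$

Then $L\le g\le U$, $g\in\Gamma(E)$, and

$$\Phi_m\le g\le\max\{\Phi_m,\ L+\tau_{m+1}\}.\tag{4.1}$$

Suppose $g(z)>L(z)$ and $x\in\operatorname{dom}L$. For large $m$ we have $\Phi_m(z)>L(z)+\tau_{m+1}$. As $L$ is continuous on the segment $[z,x]$, (4.1) shows that $g=\Phi_m$ on an initial part of this segment. The function $\Phi_m$ is convex and continuous, so each of its directional derivatives is attained by a subgradient. Therefore

$$g'(z;x-z)=(x-z,p)\quad\text{for some }p\in\partial g(z).\tag{4.2}$$

Now fix $x$ with $L(x)<U(x)$. Choose a continuous affine $h\le U$ and $0<\kappa\le\frac12$ with $h(x)>L(x)+4\kappa$. Put $\psi=\kappa g+(1-\kappa)L$, and choose $z_m$ with

$$\psi(z_m)+\|z_m-x\|_m\le\psi^{[m]}(x)+\kappa\tau_{m+1}.\tag{4.3}$$

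Replacing $z_m$ by a minimizer of $\psi+\|\cdot-x\|_m$ on $[z_m,x]$, we may also assume

$$\psi'(z_m;x-z_m)\ge0.\tag{4.4}$$

Since $\psi(z_m)\ge\psi^{[m-1]}(x)-\frac13\|z_m-x\|_m$, (4.3) gives

$$\tfrac23\|z_m-x\|_m\le\psi(x)-\psi^{[m-1]}(x)+\kappa\tau_{m+1}\to0.$$

So $z_m\to x$. Also $\limsup\psi(z_m)\le\psi(x)$. Both $g$ and $L$ are l.s.c., and it follows that $g(z_m)\to g(x)$ and $L(z_m)\to L(x)$.

We claim that $g(z_m)>L(z_m)$ for large $m$. Take $m$ so large that $h$ is 1-Lipschitz for $\|\cdot\|_m$ and $h(z_m)>L(z_m)+4\kappa$. Write $z=z_m$ and $\tau=\tau_{m+1}$, and suppose $g(z)=L(z)$. By (4.3), every $y$ satisfies

$$\kappa g(y)+(1-\kappa)L(y)\ge L(z)-\kappa\tau-\|y-z\|_m.$$

If $L(y)\le L(z)$, then (4.1) gives $g(y)\le L(z)+\tau+\|y-z\|_m$. Combining the two inequalities, we get

$$L(y)\ge r(y):=L(z)-4\kappa\tau-3\|y-z\|_m.$$

This also holds when $L(y)>L(z)$. Thus $(1-\tau)r+\tau h$ is a minorant of $(1-\tau)L+\tau U$, and it is 1-Lipschitz for $\|\cdot\|_{m+1}$. Consequently

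$$g(z)\ge\varphi_{m+1}(z)\ge(1-\tau)r(z)+\tau h(z)>L(z).$$

This contradiction proves the claim.

By (4.2), for large $m$ there are $p_m\in\partial g(z_m)$ with $(x-z_m,p_m)=g'(z_m;x-z_m)$. By (4.4),

$$\kappa\,(x-z_m,p_m)\ge-(1-\kappa)L'(z_m;x-z_m)\ge(1-\kappa)\bigl(L(z_m)-L(x)\bigr)\to0.$$

Hence $g^\flat(x)\ge\limsup\,[g(z_m)+(x-z_m,p_m)]\ge g(x)$. ∎

THEOREM 2. *Let $E$ be a metrizable real locally convex space. For every $f\in\Gamma(E)$ and $\varepsilon>0$ there is a $g\in\Gamma(E)$ with $d(f,g)\le\varepsilon$ which satisfies* (A) *and* (B).

PROOF. It suffices to exclude the trivial case, to take $\varepsilon\le\frac14$, and to find $g$ within $4\varepsilon$. By Lemmas 1 and 2, at the cost of an error $2\varepsilon$ we may assume that $f$ has a corner $x_0$ and that

$$f=a+\Theta_\varepsilon\circ N,\qquad 0=\inf N<N(x_0),\tag{4.5}$$

with $a$ affine and $N\in\Gamma(E)$. Normalize so that $x_0=0$ and $f(0)=0$. Define $L$ and $U$ by

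$$L=f_{2\varepsilon},\qquad U^*=\max\{f_\varepsilon^*,\,2\varepsilon\}.$$

Then $f_\varepsilon^*\le U^*\le L^*$, so $L\le U\le f_\varepsilon\le L+\varepsilon$. Moreover $U(0)=-2\varepsilon$. Let $g$ be given by Lemma 6, so that $d(f,g)\le 2\varepsilon$.

We first show that

$$L(x)<U(x)\quad\text{if }x=\lambda y,\ \ y\in\operatorname{dom}f,\ \ 0<\lambda<1,\ \ N(x)\ne N(0).\tag{4.6}$$

Suppose $L(x)=U(x)$, and choose $p_j\in\operatorname{dom}f^*$ with $(x,p_j)-L^*(p_j)\to L(x)$. These numbers are at most $\lambda f(y)-(1-\lambda)f^*(p_j)$. So we may assume that $f^*(p_j)$ has a finite limit $t\ge0$. Then

$$0=U(x)-L(x)\ge\Theta_{2\varepsilon}(t)-\max\{\Theta_\varepsilon(t),2\varepsilon\},$$

which forces $t=0$. Hence $(x,p_j)\to c:=L(x)+2\varepsilon$, and $f(sx)\ge sc$ for all $s$. But $f(0)=0$ and $f(x)\le c$, so $f$ is affine on $[0,x]$. Since $\Theta_\varepsilon$ is strictly convex and increasing, (4.5) gives $N(x)=N(0)$. This proves (4.6).

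Choose $y_1$ with $N(y_1)<N(0)$. Given $x\in\operatorname{dom}f$, put $x_t=(1-t)x+ty_1/2$. This point belongs to $(1-t/2)\operatorname{dom}f$. For small $t>0$ we have $N(x_t)\ne N(0)$: this follows from continuity on the segment if $N(x)\neq N(0)$, and from convexity otherwise. By (4.6) and Lemma 6, both $g^\flat$ and the l.s.c. hull of $\bar g$ agree with $g$ at these $x_t$.

Now $g(x_t)\to g(x)$, so the l.s.c. hull of $\bar g$ agrees with $g$ at $x$. This gives (A). Letting $t\downarrow0$ in $g(x_t)\le(1-t)g^\flat(x)+tg(y_1/2)$ gives $g^\flat(x)=g(x)$.

Finally, let $p\in\partial f(0)$. Then $g\ge L\ge(\cdot,p)-2\varepsilon$, with equality at $0$ because $g(0)\le U(0)$. So $g^\flat\ge(\cdot,p)-2\varepsilon$, and Lemma 3 applies to $\varphi=g^\flat$. Thus $g$ is fenced, and (B) follows. ∎

**5. A counterexample.** We now show that (A′) cannot be replaced by (A) in Theorem 1. For sets of ordinals, $s<t$ means that every element of $s$ precedes every element of $t$. We use the following theorem of Shelah [9], known as $\mathrm{Pr}_1(\aleph_2,\aleph_2,\aleph_2,\aleph_0)$. It requires no axioms beyond ZFC.

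*The pairs $\gamma<\alpha<\omega_2$ can be coloured with $\aleph_2$ colours so that, for each colour and each family of $\aleph_2$ pairwise disjoint finite subsets of $\omega_2$ of equal size, there are members $s<t$ of the family such that all pairs in $s\times t$ have that colour.*

Let $Q=\{0,1\}\times(\mathbb Q\,\cap\,]0,1[)$. A standard coding turns this colouring into a function $k(\gamma,\alpha)\in Q$, for $\gamma<\alpha<\omega_2$, with the following property.

(5.1) *For each $m\times m$ matrix $H$ over $Q$, every family of $\aleph_2$ pairwise disjoint $m$-element sets has members $s<t$ with $k(s_i,t_j)=H_{ij}$ for all $i,j$.* Here $s_i$ denotes the $i$th element of $s$.

To see this, fix distinct sets $R_\gamma\subseteq\omega_1$ for $\gamma<\omega_2$. Let the colours name all pairs $(D,\sigma)$, where $D\subseteq\omega_1$ is finite and $\sigma$ maps pairs of subsets of $D$ into $Q$. If $(\gamma,\alpha)$ has colour $(D,\sigma)$, put $k(\gamma,\alpha)=\sigma(R_\gamma\cap D,R_\alpha\cap D)$. Given a family, pass to $\aleph_2$ members $s$ for which a single $D$ gives distinct traces $D_i=R_{s_i}\cap D$ not depending on $s$. Then use a colour $(D,\sigma)$ with $\sigma(D_i,D_j)=H_{ij}$.

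Extend $k$ by $k(\gamma,\gamma)=(1,\frac12)$, and by $k(\gamma,\alpha)=(0,\frac12)$ for $\alpha<\gamma$. Write $k(\gamma,\alpha)=(e_\gamma(\alpha),n_\gamma(\alpha))$.

Let $Y$ consist of the functions on $\omega_2$ of the form $\phi(e_{\gamma_1},\dots,e_{\gamma_l})$, where $\phi:\{0,1\}^l\to\mathbb R$, with the supremum norm. It is an algebra and a lattice, contains the constants, and separates points. Enumerate its integer-valued members as $b_\gamma$, $\gamma<\omega_2$. Let $W$ be the span of the functions $u_\gamma=b_\gamma-n_\gamma$, with the topology of pointwise convergence. Taking integer parts, we see that

$$\text{for each }b\in Y\text{ there is a }w\in W\text{ with }b-2\le w\le b.\tag{5.2}$$

On $E=Y\times W$ define

$$f(y,w)=\begin{cases}\sup_\alpha w(\alpha)&\text{if }w\le y,\\+\infty&\text{otherwise.}\end{cases}$$

Evaluations are continuous on both factors, so $f\in\Gamma(E)$.

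THEOREM 3. *For this $E$ and $f$, if $g\in\Gamma(E)$ and $d(f,g)\le c<\infty$, then $\operatorname{dom}\partial g$ is not dense in $\operatorname{dom}g$. In particular $g$ fails* (A).

PROOF. Let $(\mu,\nu)$ be any subgradient of $g$. Then $\nu=\sum_{\alpha\in S}\nu_\alpha\delta_\alpha$, with $S$ finite, $\delta_\alpha$ the evaluation at $\alpha$, and all $\nu_\alpha\ne0$. Also $\mu(y)+\nu(w)-f(y,w)$ is bounded above. By (5.2), $\mu(y)+\nu(b)-\sup b$ is bounded above for $b\le y$ in $Y$. By homogeneity,

$$\mu(y)+\nu(b)\le\sup b\qquad(b,y\in Y,\ b\le y).\tag{5.3}$$

If $y$ vanishes on $S$, the choice $b=\min\{y,0\}$ gives $\mu(y)\le0$, and the same holds for $-y$. So $\mu$ is also a combination of the $\delta_\alpha$, $\alpha\in S$. Taking $y=0$, and $b\le0$ nonzero at just one point of $S$, shows that each $\nu_\alpha$ is positive.

Put $M=2c+4$. For $\xi<\omega_2$ let

$$O_\xi=\{(y,w)\mid\|y-Me_\xi\|<1,\ w(\xi)>M-3\}.$$

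These sets are open, and they meet $\operatorname{dom}f=\operatorname{dom}g$ by (5.2). Suppose that each $O_\xi$ contains a point $x_\xi=(y_\xi,w_\xi)$ at which $g$ has a subgradient $p_\xi=(\mu_\xi,\nu_\xi)$, with associated finite set $S_\xi$. Note that

$$w_\xi(\alpha)\le y_\xi(\alpha)<1<w_\xi(\xi)\qquad\text{for }\alpha<\xi.\tag{5.4}$$

The set $S_\xi$ contains an ordinal $\ge\xi$. Otherwise $w_\xi\le b:=\min\{y_\xi,1\}$ on $S_\xi$, and (5.3) gives

$$1\ge(x_\xi,p_\xi)\ge g(x_\xi)-g(0)\ge w_\xi(\xi)-2c>1.$$

Fix an expression $w_\xi=\sum\lambda_\gamma u_\gamma$. Let $s_\xi$ be a finite set containing $\xi$, the set $S_\xi$, the indices $\gamma$ in this sum, and the indices of the functions $e$ needed to express $y_\xi$ and these $b_\gamma$. By the $\Delta$-system lemma we may pass to $\aleph_2$ values of $\xi$ for which $s_\xi=r\cup t_\xi$, where $r$ is fixed and the $t_\xi$ are pairwise disjoint sets of one size $m$. Discarding at most $\aleph_1$ values, we have $r<t_\xi$ and $\xi\in t_\xi$. Then $S_\xi$ meets $t_\xi$.

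The vector $(u_\gamma(\alpha))_{\gamma\in r}$ takes only countably many values as $\alpha$ varies, so it takes all of them below some $\alpha_0<\omega_2$. Keep only the $\xi\ge\alpha_0$. By (5.4), $w_\xi$ is then not a combination of the $u_\gamma$, $\gamma\in r$. Hence $\lambda_\gamma\ne0$ for some $\gamma\in t_\xi$.

Regard $x_\xi$ as an $\mathbb R^2$-valued function on $\omega_2$. It has the form

$$x_\xi(\alpha)=\Psi_\xi\bigl((k(\gamma,\alpha))_{\gamma\in s_\xi}\bigr),\qquad\Psi_\xi(e,n)=\Bigl(\phi_1(e),\ \phi_2(e)-\sum\lambda_\gamma n_\gamma\Bigr).\tag{5.5}$$

With the arguments listed in increasing order of $\gamma$, all the $\Psi_\xi$ lie in one finite-dimensional space of bounded functions on $Q^{|r|+m}$.

Choose $\gamma'\in t_\xi$ with $\lambda_{\gamma'}\ne0$, and $\alpha'\in S_\xi\cap t_\xi$. In the matrix $(k(\gamma,\alpha))_{\gamma,\alpha\in t_\xi}$, change the second component of the entry $(\gamma',\alpha')$ by a small rational $\rho$ with $\lambda_{\gamma'}\rho<0$, keeping it in $]0,1[$. Call the new matrix $H_\xi$, and put $\theta_\xi=-\lambda_{\gamma'}\rho\,(\nu_\xi)_{\alpha'}>0$.

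A countable partition now leaves $\aleph_2$ values of $\xi$, a matrix $H$ and numbers $\theta,K>0$ with the following properties. For each remaining $\xi$ we have $H_\xi=H$ and $\theta_\xi>\theta$, and the absolute values of the coefficients of $\mu_\xi$ and $\nu_\xi$ have sum at most $K$. For any two remaining values $\zeta,\xi$,

$$\|\Psi_\zeta-\Psi_\xi\|_\infty<\frac{\theta}{2K},\qquad|g(x_\zeta)-g(x_\xi)|<\frac{\theta}{2}.\tag{5.6}$$

By (5.1) there are $\zeta,\xi$ among them such that $t_\zeta<t_\xi$ and $k$ has matrix $H$ on $t_\zeta\times t_\xi$. Put

$$\tilde x(\alpha)=\Psi_\xi\bigl((k(\gamma,\alpha))_{\gamma\in s_\zeta}\bigr).$$

For $\alpha\in r$ we have $\tilde x(\alpha)=x_\xi(\alpha)$, because $k(\gamma,\alpha)=(0,\frac12)$ for every $\gamma\in t_\zeta\cup t_\xi$. On $t_\xi$ the two functions differ only through the entry that was changed. Applying $p_\xi$, as a combination of evaluations on $s_\xi$, we get $(\tilde x-x_\xi,p_\xi)=\theta_\xi$ from (5.5). By (5.6), $|(x_\zeta-\tilde x,p_\xi)|<\theta/2$. Therefore

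$$(x_\zeta-x_\xi,p_\xi)>\theta/2>g(x_\zeta)-g(x_\xi),$$

which contradicts $p_\xi\in\partial g(x_\xi)$. So some $O_\xi$ misses $\operatorname{dom}\partial g$. ∎

REMARK. Theorem 1, applied to this $f$, gives a function that satisfies both (A′) and (B) although its points of subdifferentiability are not dense in its domain.

**References**

1. J. M. Borwein and D. W. Tingley, *On supportless convex sets,* Proc. Amer. Math. Soc. **94** (1985), 471–476.

2. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions,* Proc. Amer. Math. Soc. **16** (1965), 605–611.

3. R. Correa, A. Hantoute and P. Pérez-Aros, *On Brøndsted–Rockafellar's theorem for convex lower semicontinuous epi-pointed functions in locally convex spaces,* Math. Program. **168** (2018), 631–643.

4. R. Deville, V. Fonf and P. Hájek, *Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces,* Israel J. Math. **105** (1998), 139–154.

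5. V. P. Fonf, *On supportless convex sets in incomplete normed spaces,* Proc. Amer. Math. Soc. **120** (1994), 1173–1176.

6. V. Klee, *On a question of Bishop and Phelps,* Amer. J. Math. **85** (1963), 95–98.

7. J. R. Partington, *Norm attaining operators,* Israel J. Math. **43** (1982), 273–276.

8. W. Schachermayer, *Norm attaining operators and renormings of Banach spaces,* Israel J. Math. **44** (1983), 201–212.

9. S. Shelah, *Colouring and non-productivity of $\aleph_2$-c.c.,* Ann. Pure Appl. Logic **84** (1997), 153–174.

10. S. Shelah and J. Steprāns, *A Banach space on which there are few operators,* Proc. Amer. Math. Soc. **104** (1988), 101–105.

11. G. Wachsmuth, *A convex, finite and lower semicontinuous function with empty subdifferential,* J. Convex Anal. **32** (2025), 877–882.
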